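# Optimal Time Invariant Error Bounds for Sparse Signal Sequence Recovery at Every Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causal recovery of a sequence of $S$-sparse signals in $\mathbb R^m$ whose support gains and loses at most $S_a$ elements per frame. Zhan and Vaswani proved that modified-CS is stable over time if the noise is bounded by $\epsilon$, $\delta_{S+6S_a}\le0.207$, the initial support is recovered exactly, and all but $S_a$ nonzero entries exceed $15\epsilon$. We assume only $\delta_{S+1}<1/3$, drop the initial condition, allow additional Gaussian noise, and replace $15\epsilon$ by any level $\ell>0$. For every $\ell$, a polynomial-time algorithm attains time invariant bounds on the expected support error and the mean squared error that are minimax optimal up to constants. The support error can be small even when all entries lie far below the noise level. A second algorithm needs no assumption on the magnitudes and attains the optimal time-averaged error with zero delay. The constant $1/3$ cannot be increased.

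## I. Introduction

Compressive sensing (CS) recovers a sparse vector from few linear measurements. In dynamic imaging one has to recover a sequence of such vectors as their measurements arrive, and consecutive supports are usually close. Modified-CS [3] exploits this by leaving the previous support estimate out of the $\ell_1$ penalty. Since support errors are fed back, one has to ask whether they stay small over time.

The main theorem of Zhan and Vaswani [1, Theorem 3.2] gives sufficient conditions; see also the review [2]. Suppose that the noise has norm at most $\epsilon$, that $\delta_{S+6S_a}\le0.207$, that the initial support estimate is exact, and that at most $S_a$ nonzero entries have magnitude $15\epsilon$ or less. Then at all times there are at most $S_a$ misses, there are no extras, and the error is at most $7.5\epsilon$. The authors name two limitations: the special start, and the lack of a bound on the expected error under Gaussian noise.

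The magnitude condition is a third. Gaussian noise of variance $\sigma^2$ in $n$ measurements has norm about $\sigma\sqrt n$, so the entries must exceed $15\sigma\sqrt n$. Later single-frame methods find the support down to magnitudes of order $\sigma\sqrt{\log(m/S)}$ [7], and no single-frame method can go lower. This work determines what slow support change makes possible below that level.

### A. Contributions

Let $L(k):=1+\log(m/k)$ and $\psi:=\sigma^2/\ell^2+\sigma^4/\ell^4$. Let $K$ be the smallest integer $k\in[1,S]$ with
$$k\ \ge\ S_a\big(1+\psi L(k)\big)+\epsilon^2/\ell^2, \tag{1}$$
and let $K=S$ if there is none. Under $\delta_{S+1}<1/3$, and with no special start, we prove the following.

1. If at most $S_a$ nonzero entries are below $\ell$, then at every time after one window of frames the expected support error is $O(K)$. The mean squared error (MSE) is $O(\epsilon^2+\sigma^2S+\sigma^2KL(K))$ (Theorem 3.1).
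2. With no assumption on the nonzero values, the MSE averaged over any interval of at least $L(S)$ frames is $O(\epsilon^2+\sigma^2S+\sigma^2S_aL(S_a))$ (Theorem 3.2).
3. These three bounds are optimal for every admissible sequence of matrices (Theorem 4.1).
4. If $1/3$ is replaced by a larger constant, then for large $S$ no algorithm is stable under Gaussian noise, even with an exact start (Theorem 4.2).

### B. Notation

We write $M'$ for the transpose, $M^\dagger$ for the pseudo-inverse, and $\triangle$ for symmetric difference. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{op}$ is the operator norm. For a measurement matrix, $A_T$ consists of the columns in $T$. For a matrix $X$ whose columns are signals, $X_i$ is row $i$, $X_T$ consists of the rows in $T$, and $\|X\|_{2,1}:=\sum_i\|X_i\|$.

The restricted isometry constant $\delta_k(A)$ is the least $\delta$ such that $|\|Ah\|^2-\|h\|^2|\le\delta\|h\|^2$ for all $k$-sparse $h$. The letters $C$ and $c$, with or without subscripts, denote positive constants that depend only on the number $\delta$ in (3).

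### C. Problem Definition

For $t\ge0$ we observe
$$y_t=A_tx_t+w_t,\qquad w_t=e_t+\sigma g_t,\qquad \|e_t\|\le\epsilon. \tag{2}$$
Here $A_t$ is $n\times m$ with $n<m$. The $A_t,x_t,e_t$ are deterministic, the $g_t$ are independent standard Gaussian vectors, and $\epsilon+\sigma>0$. The model of [1] is the case $\sigma=0$. We assume $1\le S_a\le S<m$ and
$$\delta_{S+1}(A_t)\le\delta<1/3\quad\text{for all }t. \tag{3}$$
Let $N_t$ be the support of $x_t$.

**Signal Change Assumptions 1.** At all times $|N_t|\le S$, $|N_t\setminus N_{t-1}|\le S_a$ and $|N_{t-1}\setminus N_t|\le S_a$.

**Signal Change Assumptions 2.** In addition, at most $S_a$ nonzero entries of each $x_t$ have magnitude below $\ell$.

The values are otherwise unrestricted and may change arbitrarily between frames. The parameters $S,S_a,\ell,\epsilon,\sigma,\delta$ are known. An estimator is *causal* if its output at time $t$ depends only on $y_0,\dots,y_t$.

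### D. Other Related Work

Kalman filtered CS has been analyzed under Gaussian noise when the support eventually stops changing [5]. Dynamic $\ell_1$ filtering [8] relies on a model for the signal values. The threshold $1/3$ for static $\ell_1$ recovery is due to Cai and Zhang [6], and Lemma 2.1 is a variant of their result.

For vectors with a common support, group Lasso guarantees appear in [9], [10]. Chi-square thresholds for support detection are known for orthogonal designs [11], [12]. We reach thresholds of that order under (3) alone, in polynomial time, and with unbounded dynamic range.

Our algorithms combine several known tools: modified-BPDN [4], multi-stage support re-estimation [13], geometrically decreasing thresholds [7], the variational form of the group norm [14], and Frank–Wolfe iterations with an inexact oracle [15]. The noise correction is in the spirit of Mallows' $C_p$, and the accumulated scores are in the spirit of Page's CUSUM test. The new steps are the analysis of Frank–Wolfe on an unobserved noise-free objective (Lemma 2.4) and the amortized analysis behind Theorem 3.2.

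### E. Paper Organization

Section II develops the algorithms. Section III states and discusses the stability results, and Section IV gives the lower bounds. Section V concludes. All proofs are in the Appendix.

## II. Modified-CS with Noise-Corrected Support Estimation

### A. Some Definitions

Let $\eta:=(1-3\delta)/2$ and $s:=\lfloor(1+\eta)S\rfloor$. Given a window of $W$ consecutive frames, let $Y,X,E,Z$ have columns $y_\tau,x_\tau,e_\tau,g_\tau$. Let $\mathcal A$ multiply column $\tau$ by $A_\tau$. Then
$$Y=\bar Y+\sigma Z,\qquad \bar Y:=\mathcal AX+E.$$
Let $U$ be the union of the supports in the window.

**Lemma 2.1.** Under (3), $m>2S$ and $\delta_s(A_t)\le1/3$. There are $\rho<1$ and $\kappa$, depending only on $\delta$, such that for every window, every $H\in\mathbb R^{m\times W}$ and every $|V|\le s$,
$$\|H_V\|\le\rho q/\sqrt s+\kappa p,\qquad \|H\|\le\sqrt2\,(q/\sqrt s+\kappa p), \tag{4}$$
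where $p=\|\mathcal AH\|$ and $q=\|H_{V^c}\|_{2,1}$.

### B. Error Bound at Time $t$

Given a set $T$ and $\lambda>0$, modified-BPDN computes
$$\beta_t\in\arg\min_\beta\ \|y_t-A_t\beta\|^2+2\lambda\|\beta_{T^c}\|_1,\qquad u_t:=A_t'(y_t-A_t\beta_t). \tag{5}$$
We bound its error in terms of the residual correlations $u_t$. Let $z_t:=\sigma A_t'g_t$ and $\nu_k^2:=\epsilon^2+\sigma^2(S+kL(k))$.

**Lemma 2.2.** Let $1\le k\le S$ be an integer and $V=T\cup N_t$. Suppose that $|V|\le s$, that $\lambda\ge C_1(\sigma\sqrt{L(k)}+\epsilon/\sqrt S)$, and that
$$\max_{|D|\le k}\|(z_t)_D\|\le6\sigma\sqrt{kL(k)},\qquad\|(z_t)_V\|\le10\nu_k. \tag{6}$$
Then $h=\beta_t-x_t$ satisfies
$$\|h\|^2+\|A_th\|^2\le C(\nu_k^2+\Xi_t),\qquad \Xi_t:=\sum_{i\in N_t\setminus T}\min\{u_{t,i}^2,|x_{t,i}u_{t,i}|\}.$$
The first condition in (6) fails with probability at most $m^{-3}$. For a fixed set $V$ of size at most $s$, so does the bound $\|(z_t)_V\|\le4\nu_k$.

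To bound expectations we also need to limit the effect of rare noise events. For this we use the square-root Lasso; see [16].

**Lemma 2.3 (safeguard).** Let $\tilde x_t$ minimize $\|\beta\|_1+2\kappa\sqrt s\,\|y_t-A_t\beta\|$. Then $\|\tilde x_t-x_t\|\le C_2\|w_t\|$. Let $\hat x_t$ be the projection of $\beta_t$ onto the ball with center $\tilde x_t$ and radius $C_2(\epsilon+3\sigma\sqrt m)$. Then:

1. $\|\hat x_t-x_t\|\le\|\beta_t-x_t\|$ with probability at least $1-m^{-3}$;
2. any event of probability at most $6m^{-2}$ contributes at most $C(\epsilon^2+\sigma^2)$ to $\mathbb E\|\hat x_t-x_t\|^2$.

### C. Support Estimation below the Noise Level

Over $W$ frames, noise adds energy of order $\sigma^2W$ to each estimated row. If $\ell\ll\sigma$, this swamps the signal energy $\ell^2W$. For a *linear* estimator $\mathcal Q$ the mean of the added energy is known, so we can use the corrected row energy
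$$\mathsf{en}_i(\mathcal Q):=\|(\mathcal QY)_i\|^2-\sigma^2\,\mathbb E\|(\mathcal QZ)_i\|^2.$$
The expectation is taken with $\mathcal Q$ held fixed, so it is the squared Frobenius norm of the map $Y\mapsto(\mathcal QY)_i$. We approximate the group version of modified-CS by a linear estimator drawn from a small family.

Take a set $T$ and weights $\gamma\in[0,\infty)^m$ that vanish on $T$. Let $\Pi_\tau$ project onto the orthogonal complement of the range of $(A_\tau)_T$. Put
$$\tilde A_\tau=\Pi_\tau A_\tau,\qquad\Gamma=\operatorname{diag}(\gamma),\qquad\Sigma_\tau=I+\tilde A_\tau\Gamma\tilde A_\tau'.$$
We define two linear maps. Column $\tau$ of $\mathcal GY$ is $\tilde A_\tau'\Sigma_\tau^{-1}y_\tau$. Column $\tau$ of $\mathcal BY$ is the vector $b$ with
$$b_{T^c}=(\Gamma\tilde A_\tau'\Sigma_\tau^{-1}y_\tau)_{T^c},\qquad b_T=(A_\tau)_T^\dagger\big(y_\tau-(A_\tau)_{T^c}b_{T^c}\big).$$
Note that $\Pi_\tau$ commutes with $\Sigma_\tau$. By the ridge regression formulas, $\mathcal BY$ minimizes
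$$\|Y-\mathcal AB\|^2+\sum_{i\notin T}\|B_i\|^2/\gamma_i, \tag{7}$$
where $\gamma_i=0$ forces $B_i=0$ for $i\notin T$. The minimum equals $\sum_\tau(\Pi_\tau y_\tau)'\Sigma_\tau^{-1}\Pi_\tau y_\tau$.

Let $a\in(0,1/2]$ be the constant of Lemma 2.4 below, and let $J=\lceil a^{-3}\rceil$.

**Round$(T,k,\alpha)$.**

1. Set $\gamma=0$.
2. For $j=0,\dots,J-1$, find by sorting a set $D_j\subseteq T^c$ of size at most $k$ that maximizes $\sum_{i\in D_j}(\mathsf{en}_i(\mathcal G)-a\alpha^2)$. Then set $\gamma\leftarrow\frac{j}{j+2}\gamma+\frac{2}{j+2}a^{-1}\mathbf 1_{D_j}$.
3. Return $T^+=\{i:\mathsf{en}_i(\mathcal B)>\alpha^2\}$.

**Descent$(\alpha)$.** Let $j_0\ge0$ be the least integer with $2^{j_0}\alpha\ge\|Y\|+\sqrt W(\epsilon+3\sigma\sqrt m)$. Start from $T=\emptyset$. For $j=j_0,\dots,1$, replace $T$ by Round$(T,s,2^j\alpha)$. Return $T$.

We call $T$ *$(k,\alpha)$-accurate* if
$$|T\setminus U|\le\eta S/4,\qquad|T\triangle U|\le k,\qquad\|X_{T^c}\|^2\le16k\alpha^2.$$

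**Lemma 2.4.** There are $a$ and $C_3$, depending only on $\delta$, with the following property. Fix a window with $|U|\le(1+\eta/2)S$, an integer $k_0\in[1,s]$, and $\alpha_0>0$ with
$$\alpha_0^2\ge C_3\Big[\sigma^2\big(\sqrt{WL(k_0)}+L(k_0)\big)+W\epsilon^2/k_0\Big]. \tag{8}$$
With probability at least $1-2m^{-3}$, both claims below hold.

1. For all integers $k\in[k_0,s]$, all $\alpha\ge\alpha_0$ and all $(k,\alpha)$-accurate $T$, the output of Round$(T,k,\alpha)$ satisfies $|T^+\setminus U|\le\eta k/8$ and
$$\|X_D\|^2\le(3|D|+k/16)\alpha^2\quad\text{for all }D\subseteq(T^+)^c\text{ with }|D|\le k. \tag{9}$$
2. Descent$(\alpha_0)$ returns an $(s,\alpha_0)$-accurate set.

### D. The Two Algorithms

Let $C_4$ and $C_5$ be sufficiently large integers that depend only on $\delta$.

**Algorithm 1.** Put $W=\max\{1,\lceil C_4\psi L(K)\rceil\}$, $K_1=3C_4K$ and $\alpha=\ell\sqrt W/2$. At time $t$, use the last $W$ frames as follows.

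1. If $5K_1>\eta S$, set $T=\emptyset$ and $\bar k=S$, and go to step 4.
2. Set $T=$ Descent$(\alpha)$, $k=s$ and $\bar k=5K_1$.
3. While $k\ge4K_1$, replace $T$ by Round$(T,k,\alpha)$ and then $k$ by $\lceil k/2\rceil$. If $|T|>s$ at the end, set $T=\emptyset$.
4. Solve (5) with $\lambda=C_1(\sigma\sqrt{L(\bar k)}+\epsilon/\sqrt S)$. Output $\hat N_t=T$ and the safeguarded estimate $\hat x_t$.

**Algorithm 2.** Divide time into blocks of length $W=\min\{\lceil L(S)\rceil,\,1+\lfloor\eta S/(2S_a)\rfloor\}$. Put $\lambda^2=C_5(\sigma^2L(S)+W\epsilon^2/S)$. Begin each block with $T=T^0=\emptyset$ and all scores $v_i=0$. At time $t$, do the following.

1. *Estimate.* Solve (5) and output the safeguarded estimate $\hat x_t$.
2. *Score.* Add $u_{t,i}^2$ to $v_i$ for every $i$. Let $D=\{i:v_i\ge\lambda^2\}$.
3. *Add.* If $|D|\le\eta S/4$, set $T=T^0\cup D$.
4. *Refresh.* Otherwise, run Descent$(\lambda)$ on the frames of the block seen so far. Set both $T$ and $T^0$ to its output, and reset the scores to zero.

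Both algorithms are causal. Each round solves a constant number of ridge regressions per frame, and the number of rounds is logarithmic in $m$ and in the dynamic range of the data. The running time is therefore polynomial.

## III. Stability Results

### A. Stability at Every Signal Level

**Theorem 3.1.** Assume (2), (3) and Signal Change Assumptions 2, with any $\ell>0$. For every $t\ge W-1$, Algorithm 1 satisfies

1. $\mathbb E\,|\hat N_t\triangle N_t|\le CK$,
2. $\mathbb E\,\|\hat x_t-x_t\|^2\le C\big(\epsilon^2+\sigma^2S+\sigma^2KL(K)\big)$.

At each such $t$, both bounds also hold without the expectation, with probability at least $1-5m^{-3}$.

### B. Stability without Magnitude Assumptions

**Theorem 3.2.** Assume (2), (3) and Signal Change Assumptions 1. For every interval $I$ of at least $W$ frames, where $W\le\lceil L(S)\rceil$ is the block length, Algorithm 2 satisfies
$$\frac1{|I|}\sum_{t\in I}\mathbb E\,\|\hat x_t-x_t\|^2\le C\big(\epsilon^2+\sigma^2S+\sigma^2S_aL(S_a)\big).$$

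### C. Discussion

The hypotheses of [1, Theorem 3.2] imply those of Theorem 3.1 from time $1$ on, with $\sigma=0$ and $\ell=15\epsilon$. Then $W=1$ and $K\le S_a+1$, so we recover support error $O(S_a)$ and signal error $O(\epsilon)$. In that regime the past is not needed at all.

**Remark 3.3.** If $\sigma=0$ and $\delta_{S+1}\le0.207$, ordinary $\ell_1$ minimization subject to $\|y_t-A_t\beta\|\le\epsilon$ has error at most $6.65\epsilon$ (Appendix A). Thresholding its output at $7.5\epsilon$ gives the support guarantee of [1]. Apart from the constant, this already follows from [6].

The gain from slow support change appears for weaker signals. Let $\epsilon=0$ and $S_aL(S)=o(S)$. By (1), the support error is $o(S)$ as soon as
$$\ell\gg\sigma\big(S_aL(S)/S\big)^{1/4}.$$
This level is $o(\sigma)$, compared with $15\sigma\sqrt n$ for [1] and $\sigma\sqrt{L(S)}$ for the best single-frame methods.

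For example, take $m=S^2$, $S_a=\sqrt S$ and $\ell=\sigma$. Algorithm 1 has support error $O(\sqrt S\log S)$. Its MSE is $O(\sigma^2S)$, the order achieved by least squares on the true support. By Theorem 4.1, any single-frame method has worst-case support error of order $S$ and MSE of order $\sigma^2S\log S$.

Theorem 3.2 says that, on average, the logarithmic cost of locating an entry is paid only for the $S_a$ new entries of each frame. This requires neither a magnitude assumption nor a delay.

## IV. Lower Bounds

Here "worst-case" refers to the supremum over the admissible sequences $(x_\tau,e_\tau)$.

**Theorem 4.1.** Let $\sigma>0$ and $m\ge4S$, and fix any matrices that satisfy (3).

1. Under Signal Change Assumptions 2, at every $t$, every causal estimator has worst-case expected support error at least $cK$. Its worst-case MSE is at least $c(\epsilon^2+\sigma^2S+\sigma^2KL(K))$.
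2. If the estimator uses at most $\psi L(S)/32$ of the most recent frames, these errors are at least $S/4$ and $c\sigma^2SL(S)$.
3. Under Signal Change Assumptions 1, every estimator, causal or not, has worst-case average MSE at least $c(\epsilon^2+\sigma^2S+\sigma^2S_aL(S_a))$ on every interval.

Letting $\ell\to0$ in claim 1 gives $K=S$. Hence the averaging in Theorem 3.2 cannot be removed.

**Theorem 4.2.** For $S\ge2$ and $m\ge2S$, there is an $(m-1)\times m$ matrix $A$ with $\delta_{S+1}(A)\le\frac{S+1}{3S-1}$ and the following property. Let $A_t=A$, $\epsilon=0$ and $\sigma,\ell>0$. Under Signal Change Assumptions 2, every causal estimator, even one that is given $x_0$, has infinite worst-case MSE at all $t>\lceil S/S_a\rceil$. Its worst-case expected support error is at least $(1-o(1))S$ as $t\to\infty$.

## V. Conclusions and Future Work

We determined the order of the best possible time invariant support error and MSE at every signal level, under a restricted isometry condition with an optimal constant. Some limitations remain. The constants are large and have not been optimized. The algorithms store up to $W$ frames, so for $W>1$ they are not recursive in the strict sense of [1]. Removing this storage and adapting to unknown $\sigma$, $\ell$ and $S_a$ are left for future work.

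## Appendix

We use the following consequences of [17, Lemma 1]. Let $Q$ be linear of rank at most $d$, let $Z$ be standard Gaussian, and let $\xi>0$. Then
$$\|QZ\|\le\|Q\|_{op}(\sqrt d+\sqrt{2\xi}),\qquad\big|\|QZ\|^2-\mathbb E\|QZ\|^2\big|\le2\|Q\|_{op}^2(\sqrt{d\xi}+\xi), \tag{10}$$
except with probability $e^{-\xi}$ and $2e^{-\xi}$ respectively. Also, $[1,m]$ has at most $e^{kL(k)}$ subsets of size at most $k$, and $kL(k)\ge\log m$ for $1\le k\le m$.

### A. Proof of Lemma 2.1 and Remark 3.3

Let $\delta_{S+1}(A)\le\delta$, and split $A'A-I=\Lambda+O$ into its diagonal and off-diagonal parts. Let $z$ be supported in a set of size $r\ge S+1$. Averaging the isometry bound over the $(S+1)$-subsets of that set gives
$$\Big|z'\Lambda z+\tfrac{S}{r-1}z'Oz\Big|\le\delta\|z\|^2. \tag{11}$$
Since $\|\Lambda\|_{op}\le\delta$, it follows that $\delta_r\le(2\frac{r-1}S-1)\delta$. If $m\le2S$, this makes $A_t$ injective, contradicting $n<m$. It also gives
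$$\delta_s\le\bar\delta:=(1+2\eta)\delta=(2-3\delta)\delta\le1/3.$$

Next let $u,v$ be $s$-sparse unit vectors with disjoint supports. Apply (11) to $u+v$ and $u-v$, with the same $r\le2s$, and subtract. This gives $|\langle Au,Av\rangle|\le\theta:=(2+2\eta)\delta$. We have $1-\bar\delta-\theta=(1-3\delta)(1-2\delta)>0$. Put
$$\rho=\frac{\theta}{1-\bar\delta}<1,\qquad\kappa=\frac1{(1-\rho)\sqrt{1-\bar\delta}}.$$

Consider $W=1$. Let $V_0$ index the $s$ largest entries of $h$, and put $b=\|h_{V_0^c}\|_1/\sqrt s$ and $\mu=\max\{\|h_{V_0}\|,b\}$. Then $\|h_{V_0^c}\|_\infty\le\mu/\sqrt s$ and $\|h_{V_0^c}\|_1\le\mu\sqrt s$. The polytope defined by these two constraints has $s$-sparse vertices of norm at most $\mu$. Hence $\|h_{V_0^c}\|\le\mu$ and
$$\|A_{V_0}h_{V_0}\|^2\le\|A_{V_0}h_{V_0}\|\,p+\theta\mu\|h_{V_0}\|.$$
It follows that $\|h_{V_0}\|\le\rho\mu+(1-\rho)\kappa p$. For either value of $\mu$, we obtain $\|h_{V_0}\|\le\rho b+\kappa p$ and $\|h\|\le\sqrt2\mu\le\sqrt2(b+\kappa p)$. Since $\|h_V\|\le\|h_{V_0}\|$ and $b\le q/\sqrt s$, this proves (4).

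For general $W$, write $H_i=\|H_i\|\,\omega_i$ with unit rows $\omega_i$. Consider the linear map that sends $h\in\mathbb R^m$ to $\mathcal A$ applied to the matrix with rows $h_i\omega_i$. It has $\delta_{S+1}\le\delta$, so the previous case applies to it with $h_i=\|H_i\|$.

For Remark 3.3, run the same argument with $\eta=0$. The $\ell_1$ error satisfies $b\le\|h_{V_0}\|$ and $p\le2\epsilon$. Thus $\mu\le\kappa p$, and
$$\|h\|\le\frac{2\sqrt{2(1-\delta)}}{1-3\delta}\,\epsilon\le6.65\epsilon\quad\text{for }\delta=0.207.\qquad∎$$

### B. Proofs of Lemmas 2.2 and 2.3

We drop the index $t$ and write $p=\|Ah\|$ and $q=\|h_{V^c}\|_1$.

*Lemma 2.2.* The probability claims follow from (10), with $\xi=4kL(k)$ and a union bound for the first, and with $\xi=3\log m$ for the second.

Let $D$ index the $k$ largest entries of $z$. By (6), $\|z_{V\cup D}\|\le16\nu_k$, and all other entries of $z$ have magnitude at most $6\sigma\sqrt{L(k)}$. Using (4), and taking $C_1\ge1$ large enough,
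$$\langle w,Ah\rangle\le\epsilon p+16\nu_k\|h\|+6\sigma\sqrt{L(k)}\,q\le C\nu_kp+\tfrac{1-\rho}2\lambda q.$$

The optimality conditions for (5) are $u_T=0$, together with $|u_i|\le\lambda$ and $u_i\beta_i=\lambda|\beta_i|$ for $i\notin T$. Since $\langle h,u\rangle=\langle w,Ah\rangle-p^2$, we get
$$p^2+\lambda q=\langle w,Ah\rangle-\sum_{i\in N\setminus T}h_iu_i.$$
Let $F=\{i\in N\setminus T:|u_i|\le|x_i|\}$. Outside $F$ we use $-h_iu_i\le x_iu_i$, so those indices contribute at most $\Xi$. We have $\|u_F\|\le\min\{\lambda\sqrt s,\sqrt\Xi\}$, so by (4) the indices in $F$ contribute at most $\rho\lambda q+\kappa\sqrt\Xi\,p$.

Combining these bounds gives $p^2+\lambda q\le C(\nu_k^2+\Xi)$. Since $\nu_k^2+\Xi\le3s\lambda^2$, also $q^2/s\le C(\nu_k^2+\Xi)$. Now apply (4).

*Lemma 2.3.* Take $h=\tilde x-x$ and $V=N$. By (4), $\|\tilde x\|_1-\|x\|_1\ge(1-\rho)q-\kappa\sqrt s\,p$. Also $\|y-A\tilde x\|\ge p-\|w\|$. Optimality of $\tilde x$ therefore gives
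$$(1-\rho)q+\kappa\sqrt s\,p\le4\kappa\sqrt s\,\|w\|,$$
and (4) yields $\|h\|\le C_2\|w\|$.

By (10), $\|g\|\le3\sqrt m$ except with probability $e^{-2m}\le m^{-3}$. In that case the ball contains $x$, which proves claim 1. In all cases $\|\hat x-x\|\le C(\epsilon+\sigma\sqrt m+\sigma\|g\|)$, so claim 2 follows from Cauchy–Schwarz. ∎

### C. Proof of Lemma 2.4

In this proof $C$ does not depend on $a$, while $C_a$ may. For given $T$ and $k$, let $\mathcal P$ be the convex hull of $\{a^{-1}\mathbf 1_D:D\subseteq T^c,\ |D|\le k\}$. All iterates $\gamma$ lie in $\mathcal P$. By Lemma 2.1 and convexity,
$$0\preceq A_\tau\Gamma A_\tau'\preceq(2/a)I\qquad\text{for }\gamma\in\mathcal P. \tag{12}$$

*Step 1: uniform control of the noise.* Let $\mathcal F_k$ consist of the maps $Y\mapsto(\mathcal GY)_D$ and $Y\mapsto(\mathcal BY)_D$ for which

- $|D|\le k$, $|T\triangle U|\le k$ and $|T\cup U|\le s$;
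- $\gamma$ results from at most $J$ updates with arbitrary sets $D_j\subseteq T^c$ of size at most $k$.

This family depends on neither $Z$ nor $\alpha$. It has at most $2(J+1)e^{(J+2)kL(k)}$ members, each of rank at most $kW$.

Each member has squared operator norm at most $10/a$. For $\mathcal G$, the bound $2$ follows from $\Sigma_\tau\succeq I$. For $\mathcal B$, comparing with $B=0$ in (7) gives $\sum_{i\notin T}b_i^2/\gamma_i\le\|y\|^2$ in each column. Hence $\|b_{T^c}\|^2\le\|y\|^2/a$, and by (12), $\|b_T\|^2\le\frac32(1+\sqrt{2/a})^2\|y\|^2$.

For $Q\in\mathcal F_k$, the sum of the corrected energies over $D$ differs from $\|Q\bar Y\|^2$ by
$$2\sigma\langle Q\bar Y,QZ\rangle+\sigma^2\big(\|QZ\|^2-\mathbb E\|QZ\|^2\big).$$
The first term is Gaussian, and its magnitude exceeds $2\sigma\|Q\|_{op}\|Q\bar Y\|\sqrt{2\xi}$ with probability at most $2e^{-\xi}$. The second is controlled by (10). Take
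$$\xi=(J+2)kL(k)+\log(8(J+1)m^4)\le C_akL(k_0),$$
and apply a union bound over $Q$ and $k$. With probability at least $1-m^{-3}$, every such difference has magnitude at most
$$a^2\|Q\bar Y\|^2+C_a\sigma^2k\big(\sqrt{WL(k_0)}+L(k_0)\big).$$

We will choose $C_3$ after $a$. For large $C_3$, condition (8) gives $\|E\|^2\le ak\alpha^2$ and
$$\Big|\sum_{i\in D}\mathsf{en}_i-\|Q\bar Y\|^2\Big|\le a^2\big(\|Q\bar Y\|^2+k\alpha^2\big) \tag{13}$$
for all $k\in[k_0,s]$, $Q\in\mathcal F_k$ and $\alpha\ge\alpha_0$. Steps 2–4 are deterministic on this event. Fix a $(k,\alpha)$-accurate $T$, note that $|T\cup U|\le s$, and put $\lambda^2=a\alpha^2$.

*Step 2: the weights nearly minimize a noise-free objective.* Define the convex function
$$\Phi(\gamma)=\sum_\tau(\Pi_\tau\bar y_\tau)'\Sigma_\tau^{-1}\Pi_\tau\bar y_\tau+\lambda^2\sum_i\gamma_i.$$
Its partial derivatives are $\partial_i\Phi=\lambda^2-\|(\mathcal G\bar Y)_i\|^2$. Accuracy of $T$ gives
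$$R^2:=\sum_\tau\|\Pi_\tau\bar y_\tau\|^2\le(\sqrt2\|X_{T^c}\|+\|E\|)^2\le Ck\alpha^2.$$
For $|D|\le k$ we have $\|(\mathcal G\bar Y)_D\|^2\le2R^2$. So by (13), the vertex $a^{-1}\mathbf 1_{D_j}$ minimizes $\langle\nabla\Phi,\cdot\rangle$ over $\mathcal P$ up to an error of $Cak\alpha^2=Ck\lambda^2$.

Between any two points of $\mathcal P$, each $\Sigma_\tau$ changes by at most $2/a$ in operator norm, by (12). The second derivative of $\Phi$ along the segment joining them is therefore at most $8R^2/a^2\le Ca^{-3}k\lambda^2$.

Let $d_j$ be the gap $\Phi(\gamma)-\min_{\mathcal P}\Phi$ after $j$ updates, and let $\omega_j=2/(j+2)$. Convexity and Taylor's theorem give
$$d_{j+1}\le(1-\omega_j)d_j+Ck\lambda^2(\omega_j+a^{-3}\omega_j^2).$$
By induction, $d_j\le Ck\lambda^2(1+4a^{-3}/(j+2))$ for $j\ge1$. Hence $d_J\le Ck\lambda^2$.

*Step 3: the resulting linear estimator is accurate on $\bar Y$.* Put $\gamma_i^*=\min\{\|X_i\|/\lambda,1/a\}$ on $U\setminus T$, and zero elsewhere. Then $\gamma^*\in\mathcal P$. Using $X$ as a candidate in (7),
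$$\Phi(\gamma^*)\le\|E\|^2+2\lambda\|X_{T^c}\|_{2,1}+a\|X_{T^c}\|^2\le2\lambda\|X_{T^c}\|_{2,1}+17k\lambda^2.$$
For the final weights $\gamma$, let $B=\mathcal B\bar Y$, $H=B-X$ and $V=T\cup U$, with $p,q$ as in Lemma 2.1. By the AM–GM inequality,
$$\Phi(\gamma)\ge\|E-\mathcal AH\|^2+2\lambda\|B_{T^c}\|_{2,1}\ge p^2/2-k\lambda^2+2\lambda\|B_{T^c}\|_{2,1}.$$
By (4) and $k\le s$,
$$\|B_{T^c}\|_{2,1}-\|X_{T^c}\|_{2,1}\ge q-\sqrt k\,\|H_V\|\ge(1-\rho)q-\kappa\sqrt k\,p.$$
Together with Step 2, these give
$$p^2/2+2(1-\rho)\lambda q\le Ck\lambda^2+2\kappa\lambda\sqrt k\,p.$$
Thus $p\le C\sqrt k\lambda$ and $q\le Ck\lambda$, and (4) yields $\|H\|^2\le Cak\alpha^2$.

*Step 4: thresholding.* Let $|D|\le k$. If $D\subseteq T^+\setminus U$, then $B_D=H_D$, and (13) gives $|D|\alpha^2\le Cak\alpha^2$. If $D\subseteq(T^+)^c$, then (13) gives $(1-a^2)\|B_D\|^2\le(|D|+a^2k)\alpha^2$, so
$$\|X_D\|^2\le2\|B_D\|^2+2\|H\|^2\le(3|D|+Cak)\alpha^2.$$
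Fix $a$ so small that $Ca\le\eta/8\le1/16$ in both bounds. The second bound is then (9). The first shows that $T^+\setminus U$ has no subset of size $k$, so it applies to the whole set. This proves claim 1.

*Step 5: descent.* With probability at least $1-m^{-3}$, $\|Z\|\le3\sqrt{mW}$. Then $\|X\|\le\sqrt{3/2}\,\|\mathcal AX\|\le\sqrt{3/2}\cdot2^{j_0}\alpha_0$, so $\emptyset$ is $(s,2^{j_0}\alpha_0)$-accurate.

Let $T$ be $(s,\alpha)$-accurate with $\alpha\ge\alpha_0$. Claim 1 gives $|T^+\setminus U|\le\eta s/8\le\eta S/4$, and hence $|T^+\triangle U|\le|T^+\cup U|\le s$. Taking $D=U\setminus T^+$ in (9) gives $\|X_{(T^+)^c}\|^2\le16s(\alpha/2)^2$. So $T^+$ is $(s,\alpha/2)$-accurate, and claim 2 follows by induction. ∎

### D. Proof of Theorem 3.1

We first show that, with probability at least $1-2m^{-3}$,
$$|T\triangle N_t|\le\bar k\le S,\qquad|T\cup N_t|\le s. \tag{14}$$
This is immediate if $5K_1>\eta S$. Otherwise $K<S$, so $K$ satisfies (1).

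Let $P\subseteq N_t$ be the set of indices with magnitude at least $\ell$ throughout the window. Any other index of $U$ is small, added or removed at some time in the window. Hence $|U\setminus P|\le3WS_a\le K_1$ and $|U|\le(1+\eta/5)S$.

Each of $\sigma^2\sqrt{WL(K_1)}$, $\sigma^2L(K_1)$ and $W\epsilon^2/K_1$ is at most $W\ell^2/\sqrt{C_4}$. So for large $C_4$, condition (8) holds with $k_0=K_1$ and $\alpha_0=\alpha$. On the event of Lemma 2.4, step 2 returns an $(s,\alpha)$-accurate set.

Suppose that $T$ is $(k,\alpha)$-accurate and $k\ge4K_1$. Rows in $P$ have squared norm at least $4\alpha^2$. By (9), every $D\subseteq P\setminus T^+$ with $|D|\le k$ has $|D|\le k/16$. Hence $|P\setminus T^+|\le k/16$, and
$$|T^+\triangle U|\le k/16+k/16+K_1\le k/2.$$
Applying (9) to $U\setminus T^+$ shows that $T^+$ is $(\lceil k/2\rceil,\alpha)$-accurate. The loop ends with $|T\triangle U|<4K_1$. Since $|U\setminus N_t|\le K_1$, (14) follows.

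Now apply Lemma 2.2 with $k=\bar k$. Except with probability $2m^{-3}$, the first part of (6) holds and $\|(z_t)_{N_t}\|\le4\nu_{\bar k}$. The second part of (6) then follows from $|T\setminus N_t|\le\bar k$. Since $\Xi_t\le\bar k\lambda^2\le C\nu_{\bar k}^2$, we get $\|\beta_t-x_t\|^2\le C\nu_{\bar k}^2$.

We have $K\le\bar k\le CK$, so Lemma 2.3 gives the high-probability claims and the MSE bound. On the failure event the support error is at most $s+S\le2m$, which adds $O(1)$ to its expectation. ∎

### E. Proof of Theorem 3.2

Fix a block, write $L=L(S)$, and let $U$ be the union of the supports in the block. Then $|U|\le(1+\eta/2)S$ and $W\le\min\{2L,S\}$. Let $k=\lceil S/W\rceil$. Then $k\le2S/W$ and $L(k)\le2L$, so
$$W\nu_k^2\le6S\lambda^2/C_5. \tag{15}$$
For large $C_5$, $\lambda$ meets the requirement of Lemma 2.2. Also, (8) holds with $k_0=s$ and $\alpha_0=\lambda$ on every initial segment of the block.

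With probability at least $1-6m^{-2}$, all of the following hold.

- Descent$(\lambda)$ is $(s,\lambda)$-accurate on every initial segment.
- Condition (6) holds at each time at which $|T\cup N_t|\le s$. Here we condition on earlier frames, which determine $T$.
- The safeguard never increases the error.
- $\sum_t\|(z_t)_D\|^2\le36\sigma^2SL$ for all $|D|\le S$, where the sum is over the block. This follows from (10) with $\xi=4SL$.

We work on this event. Then $|T\setminus U|\le\eta S/2$ at all times, so Lemma 2.2 applies to every frame.

The refreshes divide the block into *epochs*. An index joins $T$ once its score reaches $\lambda^2$, and $u_t$ vanishes on $T$. Hence $v_i\le2\lambda^2$ for all $i$, and $v_i=0$ on $T^0$. For an epoch $\mathcal E$, put $r_i=(\sum_{t\in\mathcal E}x_{t,i}^2)^{1/2}$. By Cauchy–Schwarz,
$$\sum_{t\in\mathcal E}\Xi_t\le2\lambda\sum_{i\in U\setminus T^0}\min\{\lambda,r_i\}\le2s\lambda^2. \tag{16}$$
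So each epoch has total squared error at most $CS\lambda^2$. We show that the number of epochs is bounded by a constant.

Suppose that $\mathcal E$ ends in a refresh. Choose a set $D$ of $\lfloor\eta S/4\rfloor+1\le S$ indices with scores at least $\lambda^2$. We have $u_t=z_t+A_t'e_t-A_t'A_t(\beta_t-x_t)$. Lemma 2.2 and (15) therefore give
$$\eta S\lambda^2/4\le\sum_{t\in\mathcal E}\|(u_t)_D\|^2\le CS\lambda^2/C_5+C\sum_{t\in\mathcal E}\Xi_t,$$
where $C$ does not depend on $C_5$. For large $C_5$ this forces $\sum_{t\in\mathcal E}\Xi_t\ge cs\lambda^2$. By (16) and Cauchy–Schwarz,
$$\sum_{i\in U\setminus T^0}\min\{\lambda^2,r_i^2\}\ge c_1s\lambda^2. \tag{17}$$

Let $R_i$ be the sum of $x_{t,i}^2$ over the frames of the block that precede $\mathcal E$. Accuracy of $T^0$ gives $\sum_{i\notin T^0}R_i\le16s\lambda^2$, and this is trivial in the first epoch. So at most $c_1s/2$ indices outside $T^0$ have $R_i>32\lambda^2/c_1$. By (17), the potential
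$$\sum_{i\in U}\min\{R_i,(1+32/c_1)\lambda^2\}$$
grows by at least $c_1s\lambda^2/2$ during $\mathcal E$. It never exceeds $(1+32/c_1)s\lambda^2$. Hence there are at most $C$ refreshes.

The squared error of the block is thus at most $C(\sigma^2SL+W\epsilon^2)$. Moreover, $SL/W\le S+2S_aL(S_a)/\eta$. Lemma 2.3 handles the failure event. Finally, $I$ is covered by blocks of total length at most $3|I|$. ∎

### F. Proof of Theorem 4.1

Let $\Theta$ be uniform on $[1,M]^k$ with $M\ge4$, and suppose that its mutual information with the data is at most $\frac14k\log M$. By independence, the informations $I_j$ of its coordinates sum to at most this amount. By Fano's inequality, coordinate $j$ is guessed correctly with probability at most $(I_j+\log2)/\log M$. So any guess has at least $k/4$ wrong coordinates in expectation.

*A hidden support.* For $k\le S$, form $k$ disjoint groups of $M=\lfloor m/k\rfloor$ indices. Let $\Theta$ select one index from each group, and call the resulting set $N$. Since $\log M\ge L(k)/2$, it suffices to keep the information at most $kL(k)/8$.

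Put $b_k^2=\sigma^2L(k)/16$. Suppose that $x_t$ has support $N$ and magnitudes at least $b_k$. In each group, guess an element of $\hat N_t$ if there is one; a wrong guess implies a support error in that group. Alternatively, guess the position of the largest $|\hat x_{t,i}|$; a wrong guess costs squared error at least $b_k^2/2$. Hence
$$\mathbb E|\hat N_t\triangle N_t|\ge k/4,\qquad\mathbb E\|\hat x_t-x_t\|^2\ge kb_k^2/8. \tag{18}$$

In the constructions below, the frames are independent given $\Theta$. The information is then at most the sum of their Kullback–Leibler divergences from pure noise. Consider a frame with at most $k$ entries of magnitude $b$. Its divergence is at most $kb^2/\sigma^2$. If the signs are independent and uniform, the $\chi^2$ bound also gives
$$\mathrm{KL}\le\log\mathbb E\exp\big(\langle Ax,A\bar x\rangle/\sigma^2\big)\le\tfrac12(1+\delta)^2kb^4/\sigma^4\le kb^4/\sigma^4,$$
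where $\bar x$ is a copy of $x$ with independent signs. So a frame with magnitude $\ell$ and random signs contributes at most $2k/\psi$. A frame with magnitude $b_k$ contributes at most $kL(k)/16$.

Each of the following constructions is admissible and yields (18).

(a) Let $k=S_a$. The signal is zero before time $t$, and $x_t=b_k\mathbf 1_N$.

(b) Let $S_a\le k\le S_a\psi L(k)/64$. The elements of $N$ enter $S_a$ at a time during the last $\lceil k/S_a\rceil\le\psi L(k)/32$ frames, with magnitude $\ell$ and fresh random signs. At time $t$ the magnitude is $\max\{\ell,b_k\}$. Frames with negative index are omitted.

(c) Let $k\le\epsilon^2/(2\ell^2)$. The signal equals $\ell\mathbf 1_N$ before time $t$ and $(\ell+b_k)\mathbf 1_N$ at time $t$. Take $e_\tau=-\ell A_\tau\mathbf 1_N$ throughout.

If $K\le1000S_a$, use (a). Otherwise take $k=\lfloor K/200\rfloor$. Since $K-1$ violates (1), either $S_a\psi L(K-1)\ge0.49K$ or $\epsilon^2/\ell^2\ge0.49K$. So (b) or (c) applies. This gives the terms $cK$ and $c\sigma^2KL(K)$.

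*The remaining terms.* On a fixed support of size $S$, let the entries be $\ell+\sigma\Theta_i/2$ with $M=4$, drawn afresh in each frame. The information about a frame's $\Theta$ is at most
$$\frac{\mathbb E\|A_t(x_t-\mathbb Ex_t)\|^2}{2\sigma^2}\le\frac{5S}{24}<\frac S4\log4.$$
So the MSE is at least $\sigma^2S/64$.

Next, let a single entry equal $\ell$ or $\ell+\epsilon/2$, independently and with equal probability in each frame, and let $e_t$ cancel the difference. The MSE is then at least $\epsilon^2/16$. This proves claim 1.

For claim 2, use the magnitudes and signs of (b) with $k=S$, but keep the support equal to $N$ from time $0$. For claim 3, use the two priors just described, and also $x_t=b_{S_a}\mathbf 1_N$ with $N$ drawn afresh in each frame. Under these three priors the frames are independent, so the bounds hold at each time even for noncausal estimators. ∎

### G. Proof of Theorem 4.2

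Let $N$ and $\bar N$ be disjoint sets of size $S$. Put $v=(\mathbf 1_N-\mathbf 1_{\bar N})/\sqrt{2S}$ and $d=\frac{S+1}{3S-1}$. Choose $A$ with $A'A=(1+d)(I-vv')$. On any $S+1$ columns, the Gram eigenvalues lie between $(1+d)\frac{S-1}{2S}=1-d$ and $1+d$. Moreover, $A\mathbf 1_N=A\mathbf 1_{\bar N}$.

The times $1,\dots,t-1$ contain $r=\lfloor(t-1)/\lceil S/S_a\rceil\rfloor\ge1$ disjoint intervals of length $\lceil S/S_a\rceil$. Sequence $0$ stays at $\ell\mathbf 1_N$. For $1\le j\le r$, sequence $j$ moves from $\ell\mathbf 1_N$ to $\ell\mathbf 1_{\bar N}$ during interval $j$, exchanging at most $S_a$ entries per frame. In every sequence, multiply the signal at time $t$ by a common factor $b\ge1$.

Let $P_j$ be the law of the data under sequence $j$. The means of $P_j$ and $P_0$ differ only within interval $j$. Under $P_0$, the likelihood ratios $dP_j/dP_0$ are therefore positive and i.i.d. with mean one, and they do not depend on $b$. So the total variation distance $\Delta_r$ between $P_0$ and $r^{-1}\sum_{j\ge1}P_j$ is less than one and does not depend on $b$. It tends to zero as $r\to\infty$, by the $L^1$ law of large numbers.

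The two possible supports at time $t$ differ in $2S$ indices, and the two possible signals are at squared distance $2Sb^2\ell^2$. Hence the worst-case expected support error is at least $S(1-\Delta_r)$, and the worst-case MSE is at least $Sb^2\ell^2(1-\Delta_r)/2$. Let $b\to\infty$. ∎
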